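# Critical fluctuations in asymmetric neural networks from a conditional mean-field reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the finite-size critical dynamics of the fully asymmetric Sherrington–Kirkpatrick model with Gaussian couplings and parallel updates, started with all $N$ neurons active. The results hold for a typical realization of the network, at every disorder strength for which the ferromagnetic transition exists, and over any fixed multiple of the critical time scale. Without external fields, the population activity has size $N^{-1/4}$ and follows a cubic Langevin equation on times of order $N^{1/2}$, with an explicit sample-dependent shift of the critical point. In this case we also obtain the full equal-time and delayed correlation matrices to leading order. With uniformly distributed random fields, the activity has size $N^{-1/6}$ on times of order $N^{1/3}$, and the average correlation is of order $N^{-2/3}$ and does not self-average. Finally, for uniform couplings and zero field, we show that closing the moment equations by conditioning on one neuron gives the wrong critical exponent.

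## 1 Introduction

Models fitted to neural recordings often have asymmetric couplings and lie close to a phase transition. Asymmetry removes the Gibbs distribution, and the transition amplifies the fluctuations that mean-field theory neglects. The asymmetric Sherrington–Kirkpatrick (SK) model at its ferromagnetic critical point has both features, and it has become a benchmark for approximation methods [1,2].

Mézard and Sakellariou [3] derived Gaussian mean-field equations for asymmetric networks. Aguilera, Moosavi and Shimazaki [2] found that these reproduce the correlations of the benchmark poorly. Poc-López and Aguilera [1] obtained better numerical agreement by conditioning the Gaussian approximation on one neuron. These comparisons rely on simulation, and leave open what the critical correlations are and which closure gives them exactly.

The limit $N\to\infty$ at fixed time is known [4], but it suppresses these fluctuations. Dynamical critical limits have been proved for deterministic couplings [5,6], and for uniform couplings with random fields on times of order $N^{1/4}$ [7]. In equilibrium, the scale $N^{-1/6}$ is known for the random-field Curie–Weiss model [8], and the free energy of the symmetric SK model has been analysed in the ferromagnetic critical window [9]. Linear formulas for the covariance matrix of asymmetric networks were derived in [10,11], in the absence of a critical collective mode. To our knowledge, no dynamical critical limit has been proved with asymmetric SK couplings.

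We prove such limits by conditioning on the past trajectory, which makes the Gaussian approximation of the local fields exact. This conditioning is due to Bolthausen [12] and Bayati and Montanari [13]. Li and Wei [14] extended it to polynomially many steps, with an error of about $\sqrt{t/N}$ at step $t$. At the zero-field critical point that error is $N^{-1/4}$, whereas the drift to be identified is $N^{-3/4}$. Our main step, Theorem 1, lowers the error in the drift to $N^{-1}$, up to logarithms and negligible martingale terms.

The outcome is a scalar equation in which the disorder enters through two computable numbers. From it we derive the critical dynamics without fields (Theorem 2), the corresponding correlation matrices (Theorem 3), and the critical dynamics with the random fields of the benchmark (Theorem 4). All results concern the all-active initial state used in [1], on the critical time scale.

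## 2 Kinetic Ising model

The state is $s_t\in\{-1,1\}^N$, with $s_0=\mathbf 1$. Given $s_t$, the neurons are updated independently according to

$$P(s_{i,t+1}\mid s_t)=\tfrac12\big[1+s_{i,t+1}\tanh\big(H_i+(Js_t)_i\big)\big].\tag{1}$$

Fix $J_0>0$ and $J_\sigma,H_0\ge0$, and put $\kappa=\beta J_0$ and $\sigma=\beta J_\sigma$. The fields $H_i$ are uniform on $[-\beta H_0,\beta H_0]$. For all $i,j$, the couplings are $J_{ij}=\kappa/N+W_{ij}$ with $W_{ij}\sim\mathcal N(0,\sigma^2/N)$. All these variables are independent.

We use the normalized inner product $\langle y,y'\rangle=N^{-1}\sum_i y_iy_i'$, with norm $|y|$. Similarly $|y|_4^4=N^{-1}\sum_i y_i^4$, and $|y|_\infty=\max_i|y_i|$. For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the usual operator and Frobenius norms.

Let $E_J$ be expectation at fixed $(H,J)$, and let $E$ also average over $(H,J)$. We study the population activity $M_t=\langle\mathbf 1,s_t\rangle$ and the moments

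$$\mathbf m_t=E_Js_t,\qquad \mathbf C_t=E_Js_ts_t^\top-\mathbf m_t\mathbf m_t^\top,\qquad \mathbf D_t=E_Js_ts_{t-1}^\top-\mathbf m_t\mathbf m_{t-1}^\top.\tag{2}$$

The average entry of $\mathbf C_t$ is $\operatorname{Var}_JM_t$.

## 3 Gaussian mean-field method

Let $F(h,v)=E\tanh(h+\sqrt v\,g)$, where $g$ is standard normal. Every partial derivative of $F$ is bounded on $v\ge0$. Let $H$ be distributed as $H_i$, and let $g,g'$ be standard normals with correlation $c$. Define

$$\Psi(\mu)=EF(H+\kappa\mu,\sigma^2),\qquad \Phi(c)=E\big[\tanh(H+\sigma g)\tanh(H+\sigma g')\big].\tag{3}$$

The function $\Psi$ is odd and increasing. It is concave on $[0,\infty)$, because $\Psi'$ is a convolution of even log-concave functions. Moreover,

$$\Psi(\mu)=\lambda\mu-b\mu^3+O(\mu^5),\qquad b>0.\tag{4}$$

For $H_0=0$, the sign of $b$ follows from $\sigma^2E\tanh'''(\sigma g)=\operatorname{Cov}(g^2,\operatorname{sech}^2\sigma g)<0$, or from $\tanh'''(0)=-2$ if $\sigma=0$. For $H_0>0$, it follows from $\Psi'''(0)=\kappa^3\partial_h^2F(\beta H_0,\sigma^2)/(\beta H_0)<0$.

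By Hermite expansion, $\Phi$ is a power series with nonnegative coefficients, and $\Phi(1)<1$. It therefore has a fixed point $q\in[0,1)$. Since $|c^k-q^k|\le|c-q|(1-q^k)/(1-q)$,

$$|\Phi(c)-q|\le\rho_0|c-q|\quad(|c|\le1),\qquad \rho_0=\frac{\Phi(1)-q}{1-q}<1.\tag{5}$$

We have $q=0$ exactly when $H_0=0$.

**Critical window.** Throughout, we assume that $\lambda=1$ at some $\beta_c\in(0,\infty)$, and that $\beta=\beta_N\to\beta_c$ with

$$T(\lambda-1)\to\theta\in\mathbb R,\qquad T=\begin{cases}N^{1/2},&H_0=0,\\ N^{1/3},&H_0>0.\end{cases}\tag{6}$$

In limiting formulas, $b$ and $q$ are evaluated at $\beta_c$. The benchmark of [1,2] has $(J_0,J_\sigma,H_0)=(1,0.1,0.5)$ and $\beta_c\approx1.1108$. We set

$$\nu=\sqrt{T/N},\qquad K=\lceil\log^2N\rceil.$$

**Mean-field map.** We use the equations of [3], with $J_{ij}^2$ replaced by $\sigma^2/N$ and the population activity treated as a separate argument:

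$$\mathcal F(p,\mu)_i=F\big(H_i+\kappa\mu+(Wp)_i,\ \sigma^2(1-|p|^2)\big),\qquad |p|\le1.\tag{7}$$

Put $x^0=0$, $x^{k+1}=\mathcal F(x^k,0)$ and $x=x^K$. The Jacobian $A=D_p\mathcal F(x,0)$ is

$$(Ay)_i=\gamma_i(Wy)_i-\sigma^2\gamma_i'\langle x,y\rangle,\tag{8}$$

where $\gamma_i$ and $\gamma_i'$ are the values of $\partial_hF$ and $\partial_h^2F$ at the arguments in (7). Define

$$f_1=\partial_\mu\mathcal F(x,0),\quad r=\sum_{k<K}A^kf_1,\qquad f_2=\frac{d^2}{d\mu^2}\mathcal F(x+\mu r,\mu)\Big|_{\mu=0},\quad r_2=\sum_{k<K}A^kf_2.$$

The vector $x_\mu=x+\mu r+\frac12\mu^2r_2$ is the mean-field state at population activity $\mu$. The two numbers that summarize the disorder, and the corrected scalar map, are

$$Z_N=\sqrt N\langle\mathbf 1,x\rangle,\qquad \xi_N=\sqrt N\big(\langle\mathbf 1,r\rangle-\lambda\big),\qquad \Psi_N(\mu)=\Psi(\mu)+\frac{Z_N+\xi_N\mu}{\sqrt N}.\tag{9}$$

When $H_0=0$, put $a=E\operatorname{sech}^2(\sigma g)$ and $\rho=a\sigma=\lambda J_\sigma/J_0$, so that $\rho^2=\Phi'(0)<1$. In this case

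$$x=r_2=0,\qquad Z_N=0,\qquad A=aW,\qquad r=\lambda\sum_{k<K}(aW)^k\mathbf 1.$$

## 4 Conditional Gaussian reduction

Call an event *exceptional* if its probability decays faster than every power of $N$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le(\log N)^CY$ outside an exceptional event, for some constant $C$. Other pathwise estimates are also understood to hold outside exceptional events. They are uniform over neurons and over the stated times, which never exceed $T\log N$.

### 4.1 Conditioning on the trajectory

We reveal $H$ first and then reveal $W$ gradually. To *query* a known vector is to reveal its image under $W$. Gram–Schmidt orthogonalization of the queries gives orthonormal vectors $e_1,e_2,\dots$; a query already in their span adds nothing. Each $e_j$ is determined before $We_j$ is revealed. Rotational invariance therefore gives

$$We_j=\sigma z_j,$$

where $z_j\sim\mathcal N(0,I_N)$ is independent of everything revealed earlier.

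We first query, in order,

$$x^1,\dots,x^K,\qquad (A^kf_1)_{k<K},\qquad (A^kf_2)_{k<K},\qquad \mathbf 1.$$

Let $S_0$ be their span. These preliminary queries determine $x_\mu$, $Z_N$ and $\xi_N$.

We then run two replicas $s,s'$, which are independent given $(H,J)$. In round $t$ we query $s_t$, draw $s_{t+1}$, query $s_t'$, and draw $s_{t+1}'$. Let $S$ be the span of all queries. Its dimension is at most $3T\log N$. The definitions and estimates below apply to either replica.

Let $\mathcal G_t$ be the information available just before $s_t$ is queried. Let $\Pi_t$ be the orthogonal projection onto the earlier queries, and put $p_t=\Pi_ts_t$. Both $W\Pi_t$ and $\Pi_{t+1}$ are $\mathcal G_t$-measurable. Given $\mathcal G_t$, the vector $Ws_t$ is Gaussian with mean $Wp_t$ and covariance $\sigma^2(1-|p_t|^2)I$. Hence, exactly,

$$s_{t+1}=\mathcal F(p_t,M_t)+\zeta_t,\tag{10}$$

where the coordinates of $\zeta_t$ are conditionally independent, centered and bounded by 2. Put $\varepsilon_t=\langle\mathbf 1,\zeta_t\rangle$.

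For a $\mathcal G_t$-measurable vector $y$ and matrix $Q$, Hoeffding's inequality gives

$$\langle y,\zeta_t\rangle\prec N^{-1/2}|y|,\qquad |Q\zeta_t|\prec\|Q\|\sqrt{\operatorname{rank}(Q)/N}.\tag{11}$$

The second bound follows by applying the first to the singular vectors of $Q$.

**Lemma 1.** *Define*

$$\mathcal E_1(p,\mu)=\langle\mathbf 1,\mathcal F(p,\mu)\rangle-\Psi(\mu),\qquad \mathcal E_2(p,p')=\langle\mathcal F(p,0),\mathcal F(p',0)\rangle-\Phi(\langle p,p'\rangle).$$

*Restricted to the unit ball of $S$ and to $|\mu|\le1$, these functions and their derivatives up to order three are uniformly $O_\prec(\nu)$. Restricted to $S_0$, they are $O_\prec(N^{-1/2})$. Moreover $\|W\|\le C$, $|Wy|_4\prec|y|$ uniformly on $S$, and $|Wy|_\infty\prec|y|$ uniformly on $S_0$.*

*Proof.* Work in the span of $e_1,\dots,e_d$, with $d=\lceil3T\log N\rceil$ or $d=3K+1$, making further queries if necessary. Fix the coordinates of $p,p'$ and of the unit directions of differentiation. Each expression involving $\mathcal E_1$ or $\mathcal E_2$ is then a centered average of $N$ i.i.d. variables, by (3) and Gaussian convolution. Each summand is bounded by $C\prod_{l\le3}(1+|g_l|)$ for some standard normal variables $g_l$. For $|Wy|_4^4$ there are four such factors.

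We use the sub-Weibull Bernstein inequality [15, Theorem 3.1]. For i.i.d. summands with $j\in\{3,4\}$ such factors, it bounds the deviation of the average from its mean by

$$C\big(\sqrt{u/N}+u^{j/2}/N\big)$$

with probability at least $1-2e^{-u}$. Take $u=d\log^2N$. Since $d\prec\sqrt N$, the bound is $O_\prec(\sqrt{d/N})$ for $j=3$ and $O_\prec(1)$ for $j=4$.

When all $|z_{j,i}|\le N$, the expressions have polynomially bounded Lipschitz constants. A net of size $\exp(O(d\log N))$ therefore makes the estimates uniform. The bound on $|Wy|_\infty$ follows from $z_{j,i}\prec1$, and the bound on $\|W\|$ is the standard Gaussian one. ∎

In particular $\|A\|\le C$. The bound on $|Wy|_4$ also shows that the second derivative of $\mathcal F$, as a map from $S\times\mathbb R$ to $(\mathbb R^N,|\cdot|)$, is $O_\prec(1)$.

### 4.2 Mean-field state at given population activity

**Lemma 2.** *There are constants $\Lambda$ and $\rho_1<1$ such that the norm $|y|_*=|y|+\Lambda|\langle x,y\rangle|$ satisfies*

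$$|Ay|_*\le\rho_1|y|_*\qquad(y\in S).\tag{12}$$

*We have $|x|^2=q+O_\prec(N^{-1/2})$ and $|r|,|r_2|,Z_N,\xi_N\prec1$. For $|\mu|\le N^{-1/50}$,*

$$|\mathcal F(x_\mu,\mu)-x_\mu|\prec|\mu|^3+N^{-1},\qquad \langle\mathbf 1,\mathcal F(x_\mu,\mu)\rangle-\Psi_N(\mu)\prec N^{-1/2}\mu^2+N^{-1}.\tag{13}$$

*Proof.* Let $q_0=0$ and $q_{k+1}=\Phi(q_k)$. Since $\Phi'\le\rho_0$ on $[0,q]$, induction with Lemma 1 gives

$$\langle x^k,x^l\rangle=q_{\min(k,l)}+O_\prec(N^{-1/2})\qquad(k,l\le K+1).\tag{14}$$

This gives the estimate on $|x|^2$, and shows that $|x^k-x|\prec N^{-1/4}$ for $K/2\le k\le K+1$.

Differentiating $\mathcal E_2$ at $(x,x)$ yields, for $y\in S$,

$$|Ay|^2=\Phi'(q)|y|^2+\Phi''(q)\langle x,y\rangle^2+o(|y|^2),\qquad \langle x,Ay\rangle=\Phi'(q)\langle x,y\rangle+o(|y|).$$

As $\Phi'(q)\le\rho_0<1$, this proves (12) for large $\Lambda$.

The second-derivative bound now gives $|x^{k+1}-x^k|_*\le(\rho_1+o(1))|x^k-x^{k-1}|_*$ for $K/2+1\le k\le K$. Hence $|\mathcal F(x,0)-x|\le N^{-10}$.

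By (12), $|r|,|r_2|\prec1$. Also $Ar+f_1-r=A^Kf_1$ and $Ar_2+f_2-r_2=A^Kf_2$ have norm at most $N^{-10}$. These two vectors are the first two derivatives of $\mathcal F(x_\mu,\mu)-x_\mu$ at $\mu=0$. The third derivative is $O_\prec(1)$ by the bound on $|Wy|_\infty$. This proves the first part of (13).

Finally, $\mu\mapsto\mathcal E_1(x_\mu,\mu)$ and its first two derivatives are $O_\prec(N^{-1/2})$. Its value and derivative at zero are $Z_N/\sqrt N$ and $\xi_N/\sqrt N$, up to $N^{-10}$. The remaining claims follow. ∎

An orthogonal projection onto a space containing $S_0$ does not increase $|\cdot|_*$. We use this together with (12) below.

**Lemma 3.** *If $H_0>0$, then $Z_N\Rightarrow\mathcal N(0,q)$. If $H_0=0$, then $\xi_N\Rightarrow\mathcal N\big(0,J_\sigma^2/(J_0^2-J_\sigma^2)\big)$.*

*Proof.* Both claims are immediate if $J_\sigma=0$, so assume $J_\sigma>0$.

Let $H_0>0$ and $k_0=\lceil(\log\log N)^2\rceil$. Since $q_1>0$ and $\Phi'(0)>0$, we have $q_j-q_{j-1}\ge c^j$ for some $c>0$. By (14), the normalized increments $x^j-x^{j-1}$, $j\le k_0$, have Gram matrix $I+O_\prec(N^{-1/3})$. Thus $x^{k_0}$ is within $O_\prec(N^{-1/4})$ of

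$$\bar x=\sum_{j\le k_0}\sqrt{q_j-q_{j-1}}\,e_j.$$

By (5) and (14), $|x-\bar x|$ is smaller than every negative power of $\log N$. Lemma 1 then gives $Z_N=\sqrt N\,\mathcal E_1(\bar x,0)+o(1)$. The coordinates of $\bar x$ in the basis $(e_j)$ are deterministic. So this is a normalized sum of bounded, centered i.i.d. variables with variance $\Phi(q_{k_0})\to q$.

Let $H_0=0$. Then $e_1=\mathbf 1$, and for $j<K$ the vector $e_{j+1}$ is the normalized part of $z_j$ orthogonal to $e_1,\dots,e_j$. Hence $|e_{j+1}-z_j|\prec N^{-1/2}$. Induction with (12) gives $|(aW)^k\mathbf 1-\rho^ke_{k+1}|\prec N^{-1/2}$. Since $\langle\mathbf 1,z_j\rangle\prec N^{-1/2}$,

$$\xi_N=\lambda\sum_{k=1}^{K-1}\rho^k\sqrt N\langle\mathbf 1,z_k\rangle+O_\prec(N^{-1/2}).$$

The variables $\sqrt N\langle\mathbf 1,z_k\rangle$ are independent standard normals, and $\rho\to J_\sigma/J_0$. ∎

The series defining $\xi_N$ in zero field is the resolvent series familiar from the study of outlier eigenvalues [16].

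### 4.3 Approach to the critical regime

Define

$$w_t=p_t-x_{M_t},\qquad R_t=\mathcal F(p_t,M_t)-x_{M_t}-Aw_t,\qquad \Delta_t=x_{M_{t+1}}-x_{M_t}.$$

Equation (10) gives

$$w_{t+1}=\Pi_{t+1}(Aw_t+R_t+\zeta_t)-\Delta_t.\tag{15}$$

We define a scalar remainder $\widehat R_t$ by

$$M_{t+1}=\Psi_N(M_t)+\varepsilon_t+\langle\mathbf 1,Aw_t\rangle+\widehat R_t.\tag{16}$$

The natural size of the drift is $\chi_t=|M_t|^3+T^{-3/2}$. For a sufficiently large constant $\omega$, set

$$t_0=\lceil N^{1/10}\rceil,\qquad t_1=\lceil N^{1/3}/\log^\omega N\rceil,\qquad t_2=2t_1.$$

**Lemma 4.** *For $t\ge3t_0$, with logarithmic factors that do not depend on $\omega$,*

$$M_{t+1}=\Psi_N(M_t)+\varepsilon_t+O_\prec\big(\nu^2+\nu|M_t|^3+N^{-1/2}M_t^2\big).\tag{17}$$

*For $t_0\le t\le t_2$,*

$$M_t=(1+o(1))(2bt)^{-1/2}.\tag{18}$$

*For $t\ge t_1$,*

$$M_t\prec N^{-1/6},\quad |w_t|\prec\nu,\quad |M_{t+1}-M_t|+|\Delta_t|+|R_t|\prec N^{-1/2},\quad \widehat R_t\prec\nu\chi_t.\tag{19}$$

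*Proof.* We use two consequences of (4) and the shape of $\Psi$. First, the iterates of $\Psi$ from 1 equal $(1+o(1))(2bt)^{-1/2}$ for $1\ll t\ll T$, because each step near zero raises $\mu^{-2}$ by $2b+o(1)$. Second, suppose $T^{-1/2}\ll\mu_*\ll1$. Then the iteration cannot leave $[-\mu_*,\mu_*]$, even if each step is perturbed by $o(\mu_*^3)$.

*Global estimates.* By (10), (11) and Lemma 1,

$$M_{t+1}=\Psi(M_t)+O_\prec(\nu).\tag{20}$$

Since $\Psi'\le1+C/T$, the error accumulated by time $3t_0$ is $O_\prec(t_0\nu)=o(t_0^{-1/2})$. This proves (18) up to $3t_0$. It also gives $|M_t|\le CN^{-1/20}$ for all $t\ge t_0$.

For these times, the bound on $\mathcal E_2$ gives

$$|p_{t+1}|^2\le\Phi(|p_t|^2)+O_\prec(N^{-1/20}),\qquad \langle x,p_{t+1}\rangle=\Phi(\langle x,p_t\rangle)+O_\prec(N^{-1/20}).$$

By (5), for $t\ge2t_0$ we have $|p_t|^2\le q+O_\prec(N^{-1/20})$ and $\langle x,p_t\rangle=q+O_\prec(N^{-1/20})$. Hence $|p_t-x|$ and $|w_t|$ are $O_\prec(N^{-1/40})$.

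*Local estimates.* For $t\ge2t_0$, Taylor's formula and (13) give

$$|R_t|\prec|M_t|^3+(|M_t|+|w_t|)|w_t|+N^{-1}.\tag{21}$$

Since $\langle\mathbf 1,Ay\rangle=D_p\mathcal E_1(x,0)y$, Lemma 1 gives $\langle\mathbf 1,Ay\rangle\prec\nu|y|$ on $S$. Expanding $\mathcal E_1$ gives

$$\widehat R_t\prec N^{-1/2}M_t^2+N^{-1}+\nu(|M_t|+|w_t|)^j|w_t|,\tag{22}$$

with $j=1$. If $H_0=0$ we may take $j=2$, because $\mathcal E_1$ is odd and its second derivative vanishes at the origin.

By (20), $|M_{t+1}-M_t|\prec|M_t|^3+\nu$. Equations (12), (15) and (21) therefore imply

$$|w_{t+1}|_*\le(\rho_1+o(1))|w_t|_*+O_\prec(\nu+|M_t|^3).$$

Over the $K$ steps preceding $t$, we have $|M_u|\le2|M_t|+O_\prec(\nu)$. Iterating over these steps gives $|w_t|\prec\nu+|M_t|^3$ for $t\ge3t_0$. This proves (17).

In particular, $M_{t+1}=\Psi(M_t)+O_\prec(N^{-1/2}+\nu|M_t|^3)$. For large $\omega$, the error is $o(M_t^3)$ as long as $M_t\ge(4bt_2)^{-1/2}$. The two scalar observations now give (18), and $M_t\prec N^{-1/6}$ for $t\ge t_1$.

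Substitution in (17), (21) and (22) proves (19), apart from the bound on $R_t$ when $H_0=0$. In checking $\widehat R_t\prec\nu\chi_t$, we use $\nu^3=T^{-3/2}$ and $\nu M_t^2\le\nu^3+|M_t|^3$ if $H_0=0$, and $\nu\chi_t\ge N^{-5/6}$ if $H_0>0$.

*Zero field.* Put $h=\kappa M_t\mathbf 1+Wp_t$. Up to a vector of norm at most $N^{-10}$, the remainder $R_t$ has coordinates $F(h_i,\sigma^2(1-|p_t|^2))-ah_i$. Since $F$ is odd in $h$,

$$\big|F(h_i,\sigma^2(1-|p_t|^2))-ah_i\big|\le C\min(|h_i|^3,|h_i|)+C|p_t|^2|h_i|.\tag{23}$$

Here $|h-Ww_t|_\infty\prec|M_t|$, so the minimum is $O_\prec(|M_t|^3+(Ww_t)_i^2)$. Lemma 1 gives $|R_t|\prec|M_t|^3+\nu^2\prec N^{-1/2}$. ∎

### 4.4 A closed equation for the population activity

The error $\nu^2$ in (17) is too large to sum over $T$ steps. It comes from $\langle\mathbf 1,Aw_t\rangle$, which carries the memory of all previous uses of $W$. We show that the leading part of this term averages out.

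**Theorem 1.** *For the model of Section 2 in the window (6), and for $t_2\le t\le T\log N$,*

$$M_{t+1}=\Psi_N(M_t)+\varepsilon_t+\tilde\varepsilon_t+O_\prec(\nu\chi_t),\qquad \sum_{u=t_2}^t\tilde\varepsilon_u\prec\nu^2.\tag{24}$$

*Given $\mathcal G_t$, the variable $\sqrt N\varepsilon_t$ is centered and uniformly sub-Gaussian, with variance $1-q+o(1)$.*

*Proof.* By (10), the conditional variance is $1-|\mathcal F(p_t,M_t)|^2=1-q+o(1)$. Sub-Gaussianity follows from Hoeffding's lemma. We prove (24) in four steps.

*Step 1: vectors known $K$ steps earlier.* Fix $t\ge t_1+K$ and put $P=\Pi_{t-K}$. The matrix $AP$ is $\mathcal G_{t-K}$-measurable.

For $t-K\le u\le t$, the vector $(I-P)w_u$ is orthogonal to $x$. It is a combination of at most $2K$ directions $e_j$, whose vectors $z_j$ are revealed after $\mathcal G_{t-K}$. By (8), every $\mathcal G_{t-K}$-measurable $y$ therefore satisfies

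$$\langle y,A(I-P)w_u\rangle\prec N^{-1/2}|y|\,|(I-P)w_u|.\tag{25}$$

Suppose also that $Py=y$, and put $y_k=(PA^\top)^ky$. These vectors are $\mathcal G_{t-K}$-measurable, and (12) gives $|y_k|\le C\rho_1^k|y|$. Iterating (15), and writing $u=t-1-k$, we obtain

$$\langle y,w_t\rangle=\sum_{k<K}\big\langle y_k,\ \zeta_u+R_u-\Delta_u+A(I-P)w_u\big\rangle+\langle y_K,w_{t-K}\rangle.\tag{26}$$

By (11), (19) and (25),

$$\langle y,w_t\rangle\prec N^{-1/2}|y|.\tag{27}$$

*Step 2: recent directions.* Put $n_t=(I-\Pi_{t-K})w_t$. With $P$ as above, (15) gives

$$n_{t+1}=(\Pi_{t+1}-\Pi_{t+1-K})(An_t+APw_t+R_t+\zeta_t).$$

The projection has rank at most $2K$, so the last two terms contribute $O_\prec(N^{-1/2})$. Also $|An_t|\le\rho_1|n_t|$, because $n_t\perp x$.

Each basis vector $e$ in the range of this projection is $(s_u-p_u)/\sqrt{1-|p_u|^2}$ for a state $s_u$ of one of the replicas. The noise $\zeta_{u-1}$ of that state was drawn after $\mathcal G_{t-K}$. The denominator is bounded below, and

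$$s_u-p_u=(I-\Pi_u)(Aw_{u-1}+R_{u-1}+\zeta_{u-1})$$

is within $O_\prec(\nu)$ of $\zeta_{u-1}$. Applying (11) with $Q=PA^\top$ gives $|PA^\top e|\prec\nu$. Hence $\langle e,APw_t\rangle\prec\nu^2\le N^{-1/2}$.

We have shown that $|n_{t+1}|\le\rho_1|n_t|+O_\prec(N^{-1/2})$. Therefore

$$|n_t|\prec N^{-1/2}\qquad(t\ge t_1+2K).\tag{28}$$

*Step 3: improved remainders.* Let $t\ge t_1+2K$. The $i$th coordinate of $WPw_t$ is $\langle y,w_t\rangle$, where $y=\sigma\sum_jz_{j,i}e_j$ and the sum runs over the directions in the range of $P$. Since $|y|\prec\sqrt T$, (27) bounds this coordinate by $O_\prec(\nu)$. Also $|Wn_t|_\infty\prec|n_t|$. Thus

$$|Ww_t|_\infty\prec\nu.\tag{29}$$

If $H_0=0$, (23) now gives $|R_t|\prec|M_t|^3+\nu^3=\chi_t$. If $H_0>0$, the bound $|R_t|\prec\chi_t$ is already contained in (19).

Next take $y=PA^\top\mathbf 1$. By Lemma 1, $|y|\prec\nu$. Equations (25), (27) and (28) give

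$$\langle\mathbf 1,Aw_t\rangle=\langle y,w_t\rangle+O_\prec(N^{-1})\prec\nu N^{-1/2}\le\chi_t.\tag{30}$$

Also $\Psi_N(M_t)-M_t\prec\chi_t$. Indeed, $|M_t|/T\le\chi_t$, and $Z_N$ vanishes unless $T^{-3/2}=N^{-1/2}$. Hence (16) gives

$$M_{t+1}-M_t=\varepsilon_t+O_\prec(\chi_t),\qquad |\Delta_t-(r+M_tr_2)\varepsilon_t|\prec\chi_t.$$

*Step 4: averaging.* Let $t\ge t_2$, and insert these bounds in (26) with $y=PA^\top\mathbf 1$. By (19), $\chi_u\prec\chi_t$ for $t-K\le u\le t$. The terms covered by (25) are $O_\prec(\nu^2N^{-1/2})$, and $\nu^2N^{-1/2}\le N^{-1}\le\nu\chi_t$. Thus $\langle\mathbf 1,Aw_t\rangle=\tilde\varepsilon_t+O_\prec(\nu\chi_t)$, where

$$\tilde\varepsilon_t=\sum_{k<K}\big\langle y_k,\ \zeta_u-(r+M_ur_2)\varepsilon_u\big\rangle,\qquad u=t-1-k.$$

For fixed $k$, the summand is the inner product of $\zeta_u$ with a $\mathcal G_u$-measurable vector of norm $O_\prec(\nu)$. Replace that vector by zero on the exceptional event where the norm bound fails. As $t$ varies, the summands are then sub-Gaussian martingale differences. Their partial sums are $O_\prec(\nu\sqrt{T/N})=O_\prec(\nu^2)$. Summing over $k$ and using (16) and (19) proves (24). ∎

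## 5 Results

The scaling limits solve

$$dX=(\alpha X-bX^3)\,d\tau+dB(\tau),\qquad X(0+)=+\infty,\tag{31}$$

where $B$ is a continuous path with $B(0)=0$. The initial value reflects $M_0=1$. The following deterministic lemma constructs the solution and lets us pass to the limit.

**Lemma 5.** *Suppose that, uniformly for $t_2\le t\le\tau_*T$,*

$$X_{t+1}=X_t+T^{-1}\big[\alpha_NX_t-bX_t^3+o(1)(1+|X_t|^3)\big]+B_{t+1}-B_t.$$

*Assume $X_{t_2}\to+\infty$, $|\alpha_N|+\max_tX_t^2=o(T)$, and $B_t=0$ for $t\le t_2$. With $L=1+|\alpha_N|^{1/2}+\max_t|B_t|$,*

$$|X_t|\le C\Big(L+\sqrt{T/(t-t_2)}\Big).\tag{32}$$

*If $\alpha_N\to\alpha$ and $B_{\lfloor\tau T\rfloor}$ converges uniformly to a continuous path $B$, then $X_{\lfloor\tau T\rfloor}$ converges locally uniformly on $(0,\tau_*]$ to the unique solution of (31). This solution depends continuously on $(\alpha,B)$.*

*Proof.* Put $U_t=X_t-B_t$, and let $C$ be large. While $|U_t|\ge CL$, the sign of $U_t$ is preserved and $U_t^{-2}$ increases by between $b/T$ and $5b/T$ per step. When $|U_t|<CL$, one step changes $U_t$ by $o(L)$. This proves (32).

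The rescaled paths are therefore asymptotically equicontinuous away from zero, and every limit solves the integral form of (31). The upper bound on the growth of $U_t^{-2}$, together with $t_2=o(T)$, gives $X(0+)=+\infty$.

Any solution satisfies $X(\tau)\sim(2b\tau)^{-1/2}$ as $\tau\downarrow0$, since the derivative of $(X-B)^{-2}$ tends to $2b$. The difference $\delta$ of two solutions $X,\tilde X$ obeys

$$\delta'=\big[\alpha-b(X^2+X\tilde X+\tilde X^2)\big]\delta.$$

For fixed $\tau$ and $\tau_0\downarrow0$, this gives $|\delta(\tau)|\le\tau_0^{3/2-o(1)}|\delta(\tau_0)|\to0$. Hence the solution is unique. The same compactness argument gives continuous dependence. ∎

We write $\tilde O(\cdot)$ for a bound up to a fixed power of $\log N$, and $\tilde O_P(\cdot)$ for such a bound in probability over $(H,J)$.

### 5.1 SK model without external fields

**Network dynamics.** Let $X^\alpha$ solve (31) with $B$ a standard Brownian motion.

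**Theorem 2.** *Assume (6) with $H_0=0$, and put $X^N(\tau)=N^{1/4}M_{\lfloor\tau\sqrt N\rfloor}$. Let $\varphi$ be a bounded Lipschitz function of paths on a compact subinterval of $(0,\infty)$, with the uniform norm. Then*

$$E_J\varphi(X^N)-\big[E\varphi(X^\alpha)\big]_{\alpha=\theta+\xi_N}\longrightarrow0$$

*in probability. The same holds for $\varphi(X)=X(\tau)^k$, for every $\tau>0$ and $k\in\mathbb N$. The shift satisfies $\xi_N\Rightarrow\mathcal N\big(0,J_\sigma^2/(J_0^2-J_\sigma^2)\big)$.*

*Proof.* By Theorem 1 and Lemma 4, $X_t=\sqrt T M_t$ satisfies the recursion of Lemma 5 with

$$\alpha_N=\theta+\xi_N,\qquad B_t=\sqrt T\sum_{t_2\le u<t}(\varepsilon_u+\tilde\varepsilon_u).$$

The contribution of $\tilde\varepsilon$ is $O_\prec(N^{-1/4})$. The remaining increments are sub-Gaussian martingale differences with conditional variance $(1+o(1))/T$. The two replicas move at alternate stages of one filtration, so their predictable covariation is zero.

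Apply the martingale functional central limit theorem conditionally on the preliminary queries. With Lemma 3, it shows that $\xi_N$ and the two noise paths converge jointly to a Gaussian variable $\xi$ and two Brownian motions, all independent. By Lemma 5, the two rescaled activities converge jointly with $\xi_N$ to copies of $X^{\theta+\xi}$ that are independent given $\xi$.

Put $\bar\varphi_N=[E\varphi(X^\alpha)]_{\alpha=\theta+\xi_N}$. Since the replicas are independent given the disorder,

$$E\big(E_J\varphi(X^N)-\bar\varphi_N\big)^2=E\big[(\varphi(X^N)-\bar\varphi_N)(\varphi(X'^N)-\bar\varphi_N)\big]\to0.$$

For the moments, restrict to $|\xi_N|\le C$. There, (32) and the sub-Gaussian maximal inequality bound every moment of $X^N(\tau)$ uniformly in $N$. Exceptional events contribute nothing in the limit, since $|X^N|\le N^{1/4}$. Truncation and tightness of $\xi_N$ complete the proof. ∎

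A given network thus behaves as if $\lambda$ were $\lambda+\xi_N/\sqrt N$. For $J_\sigma>0$, this displacement is as large as the critical window. The limiting diffusion has stationary density proportional to $\exp(\alpha X^2-bX^4/2)$.

**Equal-time and delayed correlations.** Bai and Yin [17] proved that $\|W^k\|\le(k+1)\sigma^k+o(1)$ in probability for every fixed $k$. Since $\rho<1$, there is a constant $\rho_2<1$ such that, with probability tending to one,

$$\|(aW)^k\|\le C\rho_2^k\quad\text{for all }k.\tag{33}$$

On this event, define

$$\Sigma=(1-\rho^2)\sum_{k\ge0}(aW)^k(aW^\top)^k.$$

It solves the Lyapunov equation $\Sigma=a^2W\Sigma W^\top+(1-\rho^2)I$, of the type found in [10,11].

**Theorem 3.** *Assume (6) with $H_0=0$, and let $t=\lfloor\tau\sqrt N\rfloor$ with $\tau>0$ fixed. Then*

$$|\mathbf m_t-(E_JM_t)\,r|=\tilde O_P(N^{-3/8}),$$

$$\|\mathbf C_t-\Sigma-(\operatorname{Var}_JM_t)\,rr^\top\|_F=\tilde O_P(N^{3/8}),$$

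$$\|\mathbf D_t-aW\Sigma-(\operatorname{Var}_JM_t)\,rr^\top\|_F=\tilde O_P(N^{3/8}).$$

Theorem 2 gives $E_JM_t$ and $\operatorname{Var}_JM_t$ to leading order, so these formulas close the moment equations. Both $\Sigma$ and the rank-one term have Frobenius norm of order $\sqrt N$. The root mean square error per entry is $\tilde O_P(N^{-5/8})$, against correlations of order $N^{-1/2}$.

*Proof.* All time indices below lie in $[t-K-1,t]$. By (32), $M_u\prec N^{-1/4}$, so Step 3 above gives $|R_u|\prec N^{-3/4}$. Define

$$\eta_u=s_{u+1}-aJs_u,\qquad \hat\eta_u=\zeta_u-aW(s_u-p_u).$$

The identity preceding (23) gives $|\eta_u-\hat\eta_u|\prec N^{-3/4}$.

Given $\mathcal G_u$, the coordinates of $\hat\eta_u$ are independent, centered and uniformly sub-Gaussian. Put $h=\kappa M_u\mathbf 1+Wp_u$ and $v=\sigma^2(1-|p_u|^2)$. By Gaussian integration by parts and (29), their variances are

$$1-F(h_i,v)^2-2av\,\partial_hF(h_i,v)+a^2v=1-\rho^2+O_\prec(N^{-1/2}).$$

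Let $\Omega_u=\langle\hat\eta_u,\hat\eta_u'\rangle$. It is centered given all information preceding the query of $s_u'$. Moreover,

$$\Omega_u\prec N^{-1/2},\qquad NE\Omega_u^2=(1-\rho^2)^2+\tilde O(N^{-1/2}),\qquad \langle\eta_u,\eta_u'\rangle=\Omega_u+O_\prec(N^{-3/4}).$$

These variables have polynomially bounded moments, so exceptional events are negligible in expectations.

If $f,g$ are vectors depending on the disorder and on one trajectory, then

$$E\|E_Jfg^\top\|_F^2=N^2E\big[\langle f,f'\rangle\langle g,g'\rangle\big].\tag{34}$$

Centering gives $E\Omega_u\Omega_l=0$ for $u\ne l$, and $E[\Omega_uM_uM_u']=0$. Also $M_t-M_u\prec N^{-1/2}$. Hence

$$\begin{aligned}
E\big\|E_J\eta_u\eta_l^\top-(1-\rho^2)\delta_{ul}I\big\|_F^2&=\tilde O(N^{3/4}),\\
E\big|E_J[M_t\eta_u]\big|^2&=\tilde O(N^{-5/4}),\\
E|E_J\eta_u|^2&=\tilde O(N^{-3/4}).
\end{aligned}\tag{35}$$

For $u=l$, we expanded the square and used $E|\eta_u|^2=1-\rho^2+\tilde O(N^{-1/2})$.

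Now restrict to the disorder event (33), and iterate $s_{u+1}=\lambda M_u\mathbf 1+aWs_u+\eta_u$. For $j=0,1$,

$$s_{t-j}=M_tr+\sum_{k<K}(aW)^k\eta_{t-j-1-k}+d_j,\qquad |d_j|\prec N^{-1/2}.$$

Taking $E_J$ proves the claim for $\mathbf m_t$, and the same estimate for $\mathbf m_{t-1}$.

Next multiply these expansions and take $E_J$. By (34) and the bound on $\Omega_u$, the terms containing a $d_j$ have Frobenius norm $\tilde O_P(N^{1/4})$. Equations (33) and (35) evaluate the other terms, giving

$$\big\|E_Js_ts_{t-j}^\top-(aW)^j\Sigma-(E_JM_t^2)\,rr^\top\big\|_F=\tilde O_P(N^{3/8}).$$

Finally, replacing $\mathbf m_t\mathbf m_{t-j}^\top$ by $(E_JM_t)^2rr^\top$ costs $\tilde O_P(N\cdot N^{-1/4}\cdot N^{-3/8})=\tilde O_P(N^{3/8})$. ∎

### 5.2 SK model with random external fields

We now take $H_0>0$, as in the benchmark. Define $\mu_0=1$ and $\mu_{t+1}=\Psi_N(\mu_t)$. This sequence depends only on $(H,J)$. Let $Y$ solve

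$$Y'=Z_N+\theta Y-bY^3,\qquad Y(0+)=+\infty,$$

and put

$$V(\tau)=(1-q)\int_0^\tau\exp\Big(2\int_{\tau'}^\tau\big(\theta-3bY(u)^2\big)\,du\Big)\,d\tau'.$$

Both functions depend on the network only through $Z_N$, which converges in law to $\mathcal N(0,q)$.

**Theorem 4.** *Assume (6) with $H_0>0$, and let $t=\lfloor\tau N^{1/3}\rfloor$ with $\tau>0$ fixed. The following hold in probability over $(H,J)$.*

1. *$N^{1/6}\mu_t-Y(\tau)\to0$.*
2. *Under $E_J$, the law of $N^{1/3}(M_t-\mu_t)$ is asymptotically $\mathcal N(0,V(\tau))$, in the sense of bounded Lipschitz test functions and of moments. In particular,*
$$N^{2/3}\operatorname{Var}_JM_t-V(\tau)\to0.$$
3. *$|\mathbf m_t-x-\mu_tr|=\tilde O_P(N^{-1/4})$.*

*Proof.* Since $\Psi_N-\Psi\prec N^{-1/2}$ on $[-2,2]$, the scalar argument of Lemma 4 applies to $\mu_u$. It gives (18), and $\mu_u\prec N^{-1/6}$ for $u\ge t_1$. Claim 1 follows from Lemma 5 with $X_u=\sqrt T\mu_u$, $\alpha_N=\theta$ and $B_u=Z_N(u-t_2)_+/T$.

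Put $\delta_u=M_u-\mu_u$. By the mean value theorem, $\Psi_N(M_u)-\Psi_N(\mu_u)=G_u\delta_u$, where $G_u$ is a value of $\Psi_N'$ between $M_u$ and $\mu_u$. In the present case $\nu=1/T$.

*Up to time $t_2$.* Equation (20) gives $\delta_{3t_0}\prec t_0\nu$. On $[3t_0,t_2]$, (18) gives

$$G_u=1-\frac{3/2+o(1)}{u}\in[0,1-1/u].$$

The weights $\prod_{u<l<t_2}G_l$ are thus increasing in $u$ and bounded by $Cu/t_2$. Iterate (17), using summation by parts and the martingale maximal inequality for the noise. This yields

$$\delta_{t_2}\prec\frac{t_0^2\nu}{t_2}+\sqrt{\frac{t_2}{N}}+t_2\nu^2+\frac{\nu}{\sqrt{t_2}}+N^{-1/2}.$$

The logarithmic factors here do not depend on $\omega$. Taking $\omega$ large gives $|\delta_{t_2}|\le\nu/\log N$.

*After time $t_2$.* On $[t_2,t]$ we have $0\le G_u\le1+C/T$ and $G_u-1\prec1/T$. The corresponding weights are bounded and have total variation $O_\prec(1)$. Theorem 1 and summation by parts give $\delta_u\prec\nu$.

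Since $\Psi''(\mu)=O(|\mu|)$, replacing $G_u$ by $\Psi_N'(\mu_u)$ costs $O_\prec(N^{-1/6}\nu^2)$ per step. This error, the remainder in (24) and the $\tilde\varepsilon$ terms together contribute $O_\prec(N^{-1/6}\nu)$. Therefore

$$\delta_t=\sum_{u=t_2}^{t-1}\Big(\prod_{u<l<t}\Psi_N'(\mu_l)\Big)\varepsilon_u+O(\nu/\log N).$$

The new weights are bounded and are determined by the preliminary queries. The sum is consequently a sum of sub-Gaussian martingale differences. By the locally uniform convergence in Lemma 5, its predictable variance is $\nu^2(V(\tau)+o(1))$ in probability. The martingale central limit theorem and the two-replica argument of Theorem 2 give the limit law in claim 2. Sub-Gaussianity gives the moments.

For claim 3, use

$$|\mathbf m_t-x_{\mu_t}|^2=E_J\langle s_t-x_{\mu_t},\,s_t'-x_{\mu_t}\rangle.$$

The state $s_t$ is queried before $s_t'$, so we may replace $s_t'$ by $p_t'$ in the inner product. Both $p_t$ and $p_t'$ are within $O_\prec(\nu)$ of $x_{\mu_t}$. The inner product thus equals $\langle s_t-p_t,n_t'\rangle+O_\prec(\nu^2)$, which is $O_\prec(N^{-1/2})$ by (28). Finally, $|x_{\mu_t}-x-\mu_tr|\prec N^{-1/3}$. ∎

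At $\theta=0$ and for $Z_N\ne0$, the limiting functions satisfy

$$Y(\tau)\to(Z_N/b)^{1/3},\qquad V(\tau)\to\frac{1-q}{6\,b^{1/3}|Z_N|^{2/3}}\qquad(\tau\to\infty).$$

The average correlation plotted in [1] therefore has order $N^{-2/3}$ on the critical time scale. Its prefactor remains random as the network grows.

### 5.3 Conditioning on a single neuron

The closure of [1] applies the Gaussian approximation conditionally on one neuron, first to compute $\mathbf D_t$ from $\mathbf C_{t-1}$ and then $\mathbf C_t$ from $\mathbf D_t$. We test it in the simplest critical network.

**Proposition 1.** *Let $H_0=J_\sigma=0$ and $\beta J_0=1$. The closure of [1] has a fixed point with zero activation rates and a common off-diagonal correlation $c\in[0,1]$. Every such fixed point satisfies $c\sim(3/(2N))^{1/3}$.*

*Proof.* Here $J_{ij}=1/N$, and the conditional mean of neuron $j$ given $s_l$ is $s_lC_{jl}$. All delayed correlations have a common value $d$. The closure becomes

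$$d=F\Big(c+\frac{1-c}{N},\ \frac{(N-1)(1-c^2)}{N^2}\Big),\qquad c=F\Big(d,\ \frac{1-d^2}{N}\Big).$$

The composed map is positive at $c=0$ and less than one at $c=1$, so it has a fixed point. Put $h=c+(1-c)/N$. Since $F(h,v)=\tanh h+O(v|h|)$, every fixed point satisfies

$$c=\tanh(\tanh h)+O(h/N).$$

This forces $c\to0$. Expanding to third order gives $(2/3+o(1))h^3=(1+o(1))/N$, which proves the claim. ∎

By Theorem 2 and exchangeability, the true correlation at time $\tau\sqrt N$ is $N^{-1/2}(\operatorname{Var}X^0(\tau)+o(1))$. This variance stays bounded as $\tau\to\infty$. The fixed point of the closure is thus too large by a factor of order $N^{1/6}$. Its nonlinear restoring term is of order $c^3$, whereas the true one is $EM_t^4$, which is of order $c^2$.

## 6 Discussion

At its ferromagnetic transition, the asymmetric SK model has an asymptotically exact description in terms of the population activity. Its equation needs two corrections computed from the given network: an effective field $Z_N/\sqrt N$ and a shift $\xi_N/\sqrt N$ of the critical point. With random fields, the first sets the size of the critical correlations. Without them, the second survives, and the correlation matrices are the sum of a linear Lyapunov term and a rank-one term governed by a non-Gaussian diffusion. In both disordered cases, finite-size scaling curves depend on the sample, which matters when a transition is reconstructed from a single network.

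The results have three main limits. Long-time limits are taken after $N\to\infty$, so we have not identified the stationary distribution at finite $N$. With random fields, we determine the activation rates and the average correlation, but not the full correlation matrices. Finally, the proof uses independent Gaussian couplings and parallel updates. Partially symmetric couplings would add a reaction term to (10) and require a further argument.
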